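\documentclass[aps,pre,onecolumn,tightenlines]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\TT}{\mathrm{T}}
\newcommand{\fr}{\mathrm{free}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Master equations for time-lagged covariance estimators with general space-time correlations:\\ a sharp logarithmic threshold under a polynomially small noise floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
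The master equations of Jarosz predict the complex eigenvalues of the time-lagged covariance estimator of an $N\times T$ return matrix $R$, with $T\asymp N$, from an arbitrary $NT\times NT$ true covariance $\CC$. The prediction is proved here, almost surely, for real or complex returns which are linear in independent innovations with bounded fourth moments. No stationarity, factorization or decay of correlations is assumed. The proof needs $\|\CC\|\le N^{1-\eta}$ for some $\eta>0$, a polynomially small noise floor carried by innovations with polynomially bounded densities, and one of two conditions on the variances of $x^\dagger Ry$ for unit vectors $x,y$. Either they are all $o(\log N)$, or they are all at least $N^{-o(1)}$ and their mean is at most $N^{o(1)}$. The second case admits long memory and power-law volatilities. Two Gaussian counterexamples show that $o(\log N)$ cannot be relaxed to $O(\log N)$ in the first case, and that $\eta=0$ cannot be allowed in the second. The main tool is an estimate on the solution of the master equations which uses only an upper bound on the variances.
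\end{abstract}

\maketitle

\section{Introduction}

\subsection{Covariance functions and their estimation}

\emph{Time-lagged estimators.} Let $R_{ia}$ be the return of asset $i=1,\dots,N$ at time $a=1,\dots,T$. Correlations across a lag $t$ are measured by the time-lagged covariance estimator (TLCE) $\frac1T R\,\mathbf D(t)R^\dagger$, where $\mathbf D(t)_{ab}=\delta_{a+t,b}$. In its cyclic version, $a+t$ is taken modulo $T$. When $N$ and $T$ are comparable, the spectrum of this non-Hermitian matrix is strongly affected by noise, and one wants to compute it from the true covariance $\CC_{ij,ab}=\EE R_{ia}\overline{R_{jb}}$.

\emph{The general prediction.} Jarosz~\cite{Jarosz} obtained, by summing planar diagrams, master equations for this spectrum for Gaussian returns with arbitrary $\CC$ (cf.\ also~\cite{NT}). The derivation uses a regulator $\epsilon$, and explicitly assumes that the limits $\epsilon\to0$ and $N\to\infty$ commute. This paper asks for which $\CC$ they do.

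\subsection{Earlier rigorous results}

\emph{Time series.} For IID non-real entries with bounded fourth moment, the limiting spectrum was established by Bose and Hachem~\cite{BH1} for the cyclic estimator, and by Yao and Yuan~\cite{YY} for the ordinary one. The closest earlier work is that of Bose and Hachem~\cite{BH2} on stationary complex Gaussian processes. It treats the cyclic estimator at a fixed lag. The spectral density matrices must be uniformly bounded, equicontinuous, and uniformly invertible outside sets of frequencies of arbitrarily small measure, and must satisfy a logarithmic integrability condition.

\emph{Other structured matrices.} For independent entries with a variance profile, Cook, Hachem, Najim and Renfrew~\cite{CHNR} control the small singular values through an ``admissibility'' hypothesis on the solution of their master equations. Alt and Kr\"uger~\cite{AK} treat correlated entries under two-sided variance bounds and decay of correlations. Fixed polynomials in independent IID or Wigner matrices were recently treated by Han~\cite{Han1,Han2} and by Collins, Kitagawa, Miyagawa, Yuan and Zhong~\cite{CKMYZ}. None of these works covers the TLCE with a general $\CC$.

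\subsection{Contents of this paper}

Theorem~\ref{thm:main} proves the master equations for nonstationary, nonfactorized and non-Gaussian linear models, under size conditions on $\CC$ and a polynomially small noise floor. It contains the setting of~\cite{BH2} (Sec.~\ref{ss:TM1}). Theorem~\ref{thm:sharp} shows that the equations are false for some Gaussian systems, and that the logarithmic threshold in Theorem~\ref{thm:main} is sharp.

The general scheme is Girko's Hermitization~\cite{BC}. At positive $\epsilon$, the main input is the intrinsic freeness theorem of Bandeira, Boedihardjo and van Handel~\cite{BBvH}. The new work concerns $\epsilon\to0$, and its core is Proposition~\ref{prop:upper}, which replaces admissibility and lower variance bounds by an estimate that is always available.

\section{Master equations}

\subsection{Outline}

\subsubsection{Random matrix models}

\emph{Returns and estimator.} The ratio $N/T$ stays in a compact subset of $(0,\infty)$, and $n\equiv N+T$. Let $\KK$ be $\mathbb R$ or $\mathbb C$, and let
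\begin{equation}\label{eq:model}
R=\sum_{\alpha\ge1}\xi_\alpha A_\alpha,\qquad X\equiv\frac{R}{\sqrt T},\qquad \bb\equiv XEX^\dagger F .
\end{equation}
The innovations $\xi_\alpha$ are real and independent, with mean $0$, variance $1$ and uniformly bounded fourth moments. The matrices $A_\alpha\in\KK^{N\times T}$ are deterministic and square summable. Every centered Gaussian array has this form. The matrices $E$ and $F$ are deterministic, with $\|E\|,\|F\|\le1$. All these data may depend on $N$. The matrix $\bb$ is the generalized estimator of~\cite{Jarosz}, and $E=\mathbf D(t)$, $F=1$ gives the TLCE. Its empirical eigenvalue distribution is denoted by $\hat\mu_N$.

\emph{Size parameters.} Regard $\CC$ as a positive $NT\times NT$ matrix. With $x\in\mathbb C^N$ and $y\in\mathbb C^T$ ranging over unit vectors, put
\begin{equation}
\delta\equiv\min_{x,y}\EE|x^\dagger Ry|^2,\qquad \beta\equiv\frac{\Tr\CC}{NT},\qquad \kappa\equiv\max_{x,y}\EE|x^\dagger Ry|^2 .
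\end{equation}
Thus $\lambda_{\min}(\CC)\le\delta\le\beta\le\kappa\le\|\CC\|$. Write $\beta_+\equiv\max(\beta,1)$.

\emph{Notation.} The symbol $\tr$ denotes the normalized trace, and $\|\cdot\|_1$, $\|\cdot\|_2$ the corresponding Schatten norms. The norm $\|\cdot\|_{\HS}$ is not normalized. Singular values are $s_1\ge s_2\ge\dots$, and $\Pi_\perp\equiv1-\Pi$ for a projection $\Pi$. Constants $c,C>0$ do not depend on $N$.

\subsubsection{Spectral density}

\emph{The equations.} As in~\cite{Jarosz}, linearize the estimator,
\begin{equation}
Z\equiv\begin{pmatrix}0&XE\\X^\dagger F&0\end{pmatrix}.
\end{equation}
For $w\in\mathbb C$ and $\epsilon>0$, the master equations for $n\times n$ matrices $W$ and $P,Q>0$ are
\begin{equation}\label{eq:master}
\begin{gathered}
\begin{pmatrix}W&-\ii Q\\-\ii P&W^\dagger\end{pmatrix}
\begin{pmatrix}\zeta&\ii a\\ \ii\tilde a&\zeta^\dagger\end{pmatrix}=1,\\
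\zeta\equiv w-\EE ZWZ,\qquad a\equiv\epsilon+\EE ZQZ^\dagger,\qquad \tilde a\equiv\epsilon+\EE Z^\dagger PZ .
\end{gathered}
\end{equation}

\emph{Their solution.} Replace the $\xi_\alpha$ in (\ref{eq:model}) by free standard semicircular elements of a von Neumann algebra with trace $\tau$. This defines $X_\fr$, $Z_\fr$ and $\bb_\fr$, for which $\tr$ is understood to include $\tau$. After a permutation of blocks, (\ref{eq:master}) is the equation for the Cauchy transform of a matrix-valued semicircular element. It has a unique solution~\cite{HRS}, which is given in terms of $Y\equiv w-Z_\fr$ by~\cite[Chs.~9, 10]{MS}
\begin{equation}\label{eq:solution}
P=(\mathrm{id}\otimes\tau)\frac{\epsilon}{YY^\dagger+\epsilon^2},\qquad
Q=(\mathrm{id}\otimes\tau)\frac{\epsilon}{Y^\dagger Y+\epsilon^2},\qquad
W=(\mathrm{id}\otimes\tau)\,Y^\dagger\frac{1}{YY^\dagger+\epsilon^2}.
\end{equation}
Conjugation by $\diag(1_N,-1_T)$ only changes the sign of $Z$. By uniqueness, $P,Q,W$ are block diagonal, e.g., $Q=\diag(Q_N,Q_T)$. Hence only $\CC$ enters (\ref{eq:master}), for real and complex returns alike. Written in blocks, (\ref{eq:master}) is the system of~\cite[Sec.~II\,B\,2]{Jarosz} with the regulator retained.

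\emph{The predicted measure.} Define
\begin{equation}
h_\epsilon(w)\equiv\tfrac12\tr\log(Y^\dagger Y+\epsilon^2),\qquad
\phi_\epsilon(w)\equiv\epsilon\,\partial_\epsilon h_\epsilon(w)=\tr\frac{\epsilon^2}{Y^\dagger Y+\epsilon^2}=\epsilon\tr Q ,
\end{equation}
and $h_0\equiv\lim_{\epsilon\downarrow0}h_\epsilon$. The same quantities for the random matrix $w-Z$ are $\hat h_\epsilon$ and $\hat\phi_\epsilon$. Let $\mu_N$ be the Brown measure of $\bb_\fr$, i.e., the probability measure with $\int\log|z-\lambda|\,\dd\mu_N(\lambda)=\tr\log|z-\bb_\fr|$ for all $z$~\cite[Ch.~11]{MS}. A Schur complement and the multiplicativity of the Fuglede--Kadison determinant give, for $w\ne0$,
\begin{equation}\label{eq:schur}
n\,h_0(w)=(T-N)\log|w|+N\int\log|w^2-\lambda|\,\dd\mu_N(\lambda),
\end{equation}
and likewise with hats. Since $\tr W=2\partial_wh_\epsilon$, the measure $\mu_N$ is the one prescribed in~\cite{Jarosz}: take the distributional limit of $\frac1\pi\partial_{\bar w}\tr W$ as $\epsilon\downarrow0$, pass to $z=w^2$, and correct for the zero modes of the linearization.

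\subsubsection{Results}

Two assumptions are made, for all large $N$.

(A) \emph{No dominant mode.} There is a constant $\eta>0$ with $\|\CC\|\le N^{1-\eta}$.

(B) \emph{Noise floor.} There are a constant $D\ge1$, an integer $d\le N^D$, and an orthogonal projection $\Theta$ of $\KK^T$ with a $k$-dimensional kernel, such that $\xi_1,\dots,\xi_d$ have densities bounded by $N^D$, $s_{2k+3}(E)\ge N^{-D}$, and
\begin{equation}\label{eq:floor}
\sum_{\alpha\le d}\big(\re\Tr A_\alpha^\dagger M\big)^2\ge N^{-D}\|M\Theta\|_{\HS}^2\qquad\text{for all }M\in\KK^{N\times T}.
\end{equation}
If $\KK=\mathbb R$, it is also required that $F=1$ and $k<N$.

For real or circular complex Gaussian returns and the TLCE at any lag $t\le T-3$, assumption (B) holds with $\Theta=1$ as soon as $\|\CC^{-1}\|$ is bounded by some power of $N$.

\begin{theorem}\label{thm:main}
In the model (\ref{eq:model}), assume (A), (B) and one of the following:
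\begin{itemize}
\item[] Case 1: $\kappa=o(\log N)$;
\item[] Case 2: $\delta\ge N^{-o(1)}$ and $\beta\le N^{o(1)}$.
\end{itemize}
Then, almost surely,
\begin{equation}\label{eq:conv}
\int f\,\dd\hat\mu_N-\int f\,\dd\mu_N\longrightarrow0
\end{equation}
for all continuous $f$ with compact support. If $\beta=O(1)$, the measures $\mu_N$ are tight and (\ref{eq:conv}) holds for all bounded continuous $f$.

The same is true, with the same $\mu_N$, if the estimator is computed from $R+R_{\mathrm f}$. Here the factor term $R_{\mathrm f}\in\KK^{N\times T}$ is independent of the innovations, has rank at most a deterministic $o(N/\log N)$, and satisfies $\EE\|R_{\mathrm f}\|\le N^D$.
\end{theorem}

\begin{theorem}\label{thm:sharp}
Consider the TLCE with $t=1$ and $T=3N$. For each of the conditions
\begin{equation}
\text{(i) }\ N^{-C}\le\CC\le\log N,\qquad\qquad\text{(ii) }\ c\le\CC\le N,
\end{equation}
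with suitable constants $c,C$, there are circular complex Gaussian returns, defined along a sequence $N\to\infty$, which satisfy it, have $\beta=O(1)$, and violate (\ref{eq:conv}). More precisely, for some continuous $f$ with compact support, the difference in (\ref{eq:conv}) exceeds a positive constant with probability tending to one.
\end{theorem}

Thus $o(\log N)$ cannot be replaced by $O(\log N)$ in Case 1, and $\eta=0$ cannot be allowed in Case 2. Theorem~\ref{thm:main} is proved in the rest of this Section, and Theorem~\ref{thm:sharp} in Sec.~\ref{ss:TM4}.

\subsection{Case 1: Variances bounded from above}

Put $K\equiv n\kappa/T$. Splitting unit vectors $x,y\in\mathbb C^n$ into their two blocks and using the Cauchy--Schwarz inequality gives $\EE|x^\dagger Zy|^2\le\kappa/T$. Therefore
\begin{equation}\label{eq:K}
\EE ZMZ^\dagger\le K\tr M\qquad\text{for all }M\ge0 .
\end{equation}
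No other property of the covariance of $Z$ is used in this subsection.

\begin{proposition}\label{prop:upper}
For $w\ne0$ and $0<\epsilon<1$,
\begin{align}
\phi_\epsilon(w)&\le\epsilon^{1/2}+\frac{12\,\epsilon^{1/4}}{|w|}+\frac{180\sqrt K}{|w|\log^{3/2}(1/\epsilon)},\label{eq:phi1}\\
0\le h_\epsilon(w)-h_0(w)&\le2\epsilon^{1/2}+\frac{48\,\epsilon^{1/4}}{|w|}+\frac{360}{|w|}\sqrt{\frac{K}{\log(1/\epsilon)}} .\label{eq:tail1}
\end{align}
\end{proposition}

The idea is to cut the spectrum of $Q$ at a level $\lambda$. The master equations bound the part of $\epsilon\tr Q$ above the cut by the noise which crosses the cut in one direction. There are $\log(1/\epsilon)$ scales at which to cut, and at one of them this noise is weak.

\begin{proof}
\emph{Step 1: Rescaling.} Set $V\equiv a^{-1/2}\zeta Q^{1/2}$, which is deterministic, and $S\equiv a^{-1/2}ZQ^{1/2}$, which is random. Three blocks of (\ref{eq:master}) read
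\[
Wa=Q\zeta^\dagger,\qquad Pa+W^\dagger\zeta^\dagger=1,\qquad W\zeta+Q\tilde a=1 .
\]
The first gives $W=Q^{1/2}V^\dagger a^{-1/2}$. The second then gives
\begin{equation}\label{eq:P}
a^{1/2}Pa^{1/2}=1-VV^\dagger,
\end{equation}
so $\|V\|\le1$. The definition of $a$, the third block, and the definition of $\zeta$ become, respectively,
\begin{subequations}
\begin{align}
\EE SS^\dagger+\epsilon a^{-1}&=1,\label{eq:sa}\\
V^\dagger V+\EE S^\dagger(1-VV^\dagger)S+\epsilon Q&=1,\label{eq:sb}\\
V+\EE SV^\dagger S&=w\,a^{-1/2}Q^{1/2}.\label{eq:sc}
\end{align}
\end{subequations}
By (\ref{eq:sa}), $\EE\|MS\|_2^2\le\|M\|_2^2$ for deterministic $M$. Consequently,
\begin{equation}\label{eq:CS}
|\EE\tr(M_1SM_2S)|\le\|M_1\|_2\|M_2\|_2 .
\end{equation}
In particular $\|\EE SV^\dagger S\|_2\le\|V\|_2\le1$, and (\ref{eq:sc}) yields
\begin{equation}\label{eq:aQ}
\|a^{-1/2}Q^{1/2}\|_2\le2/|w| .
\end{equation}

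\emph{Step 2: The cut.} Fix $\lambda>0$. Let $\Pi$ be the spectral projection of $Q$ for $(\lambda,\infty)$, and let $\Pi'$ be the orthogonal projection onto $a^{1/2}\ran\Pi$. Then $\tr\Pi'=\tr\Pi$ and $\Pi'a^{-1/2}\Pi_\perp=0$. Put
\[
\Gamma\equiv\Pi'a^{-1/2}=\Pi'a^{-1/2}\Pi,\qquad \Lambda\equiv Q^{1/2}\Pi_\perp,\qquad V_+\equiv\Pi'V\Pi_\perp,\qquad V_-\equiv\Pi'_\perp V\Pi .
\]
The noise crossing the cut is $\Pi'S\Pi_\perp=\Gamma Z\Lambda$.

Let $B\equiv1-\EE S\Pi S^\dagger$. By (\ref{eq:sa}), $B=\epsilon a^{-1}+\EE S\Pi_\perp S^\dagger$, so $0\le B\le1$. By (\ref{eq:K}),
\[
\Pi'B^2\Pi'\le\Pi'B\Pi'=\Gamma(\epsilon+\EE Z\Lambda^2Z^\dagger)\Gamma^\dagger\le(\epsilon+K\|\Lambda\|_2^2)\,\Gamma\Gamma^\dagger .
\]
Taking traces of square roots gives
\begin{equation}\label{eq:B}
\|\Pi'B\|_1\le(\epsilon+K\|\Lambda\|_2^2)^{1/2}\|\Gamma\|_1 .
\end{equation}
Multiply (\ref{eq:sb}) by $\Pi$ and take the trace:
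\[
\epsilon\tr\Pi Q=\tr\Pi-\|V\Pi\|_2^2-\tr\big[(1-VV^\dagger)(1-B)\big].
\]
Insert $1-B=\Pi'+\Pi'_\perp(1-B)\Pi'_\perp-\Pi'B-\Pi'_\perp B\Pi'$. The second summand is positive, and $0\le1-VV^\dagger\le1$. Hence the last trace is at least $\tr\Pi'-\|\Pi'V\|_2^2-2\|\Pi'B\|_1$, and
\begin{equation}\label{eq:flux}
\epsilon\tr\Pi Q\le\|V_+\|_2^2-\|V_-\|_2^2+2\|\Pi'B\|_1 .
\end{equation}

\emph{Step 3: Comparing $V_+$ with $V_-$.} Multiply (\ref{eq:sc}) by $V_+^\dagger=\Pi_\perp V^\dagger\Pi'$ and take the trace. The right-hand side drops out because $\Pi'a^{-1/2}Q^{1/2}\Pi_\perp=0$. Thus
\[
\|V_+\|_2^2=-\EE\tr(V_+^\dagger SV^\dagger S).
\]
Split the middle factor as $V^\dagger=\Pi_\perp V^\dagger+\Pi V^\dagger\Pi'+V_-^\dagger$. By (\ref{eq:CS}), the third part contributes at most $\frac12(\|V_+\|_2^2+\|V_-\|_2^2)$. By cyclicity, the first two parts give
\[
\EE\tr\big(V^\dagger SV_+^\dagger\cdot\Gamma Z\Lambda\big)\qquad\text{and}\qquad\EE\tr\big(V_+^\dagger S\,\Pi V^\dagger\cdot\Gamma Z\Lambda\big).
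\]
Each has the form $\EE\tr(M_1SM_2\Gamma Z\Lambda)$ with deterministic contractions $M_1,M_2$. By (\ref{eq:sa}) and (\ref{eq:K}), its modulus is at most
\[
\big(\EE\|\Lambda^{1/2}M_1SM_2\|_2^2\big)^{1/2}\big(\EE\|\Gamma Z\Lambda^{1/2}\|_2^2\big)^{1/2}
\le\|\Lambda\|_1^{1/2}\big(K\|\Lambda\|_1\|\Gamma\|_2^2\big)^{1/2}.
\]
It follows that $\|V_+\|_2^2-\|V_-\|_2^2\le4\sqrt K\|\Gamma\|_2\|\Lambda\|_1$. Together with (\ref{eq:B}), (\ref{eq:flux}) and $\tr\Pi_\perp Q\le\lambda$, this gives
\begin{equation}\label{eq:anycut}
\phi_\epsilon\le\epsilon\lambda+2(\epsilon+K\|\Lambda\|_2^2)^{1/2}\|\Gamma\|_1+4\sqrt K\|\Gamma\|_2\|\Lambda\|_1 .
\end{equation}

\emph{Step 4: Choosing the cut.} Let $q_j$ and $e_j$ be the eigenvalues and orthonormal eigenvectors of $Q$. Put $\gamma_j\equiv\frac12|w|\,q_j^{1/2}|a^{-1/2}e_j|$. By (\ref{eq:aQ}), $\frac1n\sum_j\gamma_j^2\le1$. Hence the function
\[
\theta(\lambda)\equiv\frac1n\sum_{q_j\le\lambda}\Big(\frac{q_j}{\lambda}\Big)^{1/2}+\frac1n\sum_{q_j>\lambda}\Big(\frac{\lambda}{q_j}\Big)^{1/2}(\gamma_j+\gamma_j^2)
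\]
satisfies $\theta\le3$ and $\int_0^\infty\theta(\lambda)\,\dd\lambda/\lambda\le6$. Since $\Gamma=\sum_{q_j>\lambda}\Pi'a^{-1/2}e_je_j^\dagger$,
\[
\|\Lambda\|_1\le\sqrt\lambda\,\theta,\qquad\|\Lambda\|_2^2\le\lambda\theta,\qquad\|\Gamma\|_1\le\frac{2\theta}{|w|\sqrt\lambda},\qquad\|\Gamma\|_2^2\le\frac{4\theta}{|w|^2\lambda}.
\]
Inequality (\ref{eq:anycut}) becomes
\[
\phi_\epsilon\le\epsilon\lambda+\frac{12}{|w|}\Big(\sqrt{\epsilon/\lambda}+\sqrt K\,\theta(\lambda)^{3/2}\Big).
\]
Some $\lambda\in[\epsilon^{1/2},\epsilon^{-1/2}]$ has $\theta(\lambda)\le6/\log(1/\epsilon)$. This proves (\ref{eq:phi1}), and (\ref{eq:tail1}) follows from $h_\epsilon-h_0=\int_0^\epsilon\phi_s\,\dd s/s$.
\end{proof}

\subsection{Case 2: Variances bounded from below}

\begin{proposition}\label{prop:lower}
Let $\delta>0$ and $w\neq0$. For $0<\epsilon\le1$, both $\phi_\epsilon(w)$ and $h_\epsilon(w)-h_0(w)$ are at most $C\beta_+^{1/2}(1+\delta^{-1/4})\,\epsilon^{1/4}$, where $C$ depends only on $w$.
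\end{proposition}

\begin{proof}
Let $\nu(\epsilon)$ be the trace of the spectral projection $p_0$ of $|Y|$ for $[0,\epsilon]$. Since $\phi_\epsilon\le\nu(\sqrt\epsilon)+\epsilon$ and $h_\epsilon-h_0=\int_0^\epsilon\phi_s\,\dd s/s$, it suffices to prove
\begin{equation}\label{eq:nu}
\nu\equiv\nu(\epsilon)\le C\beta_+^{1/2}(1+\delta^{-1/4})\,\epsilon^{1/2}.
\end{equation}
Assume $\nu>0$ and set $M^2\equiv4\beta_+/\nu$. Write $Z_\fr=\mathcal XJ$, where $J\equiv\diag(F,E)$ and $\mathcal X$ has off-diagonal blocks $X_\fr$, $X_\fr^\dagger$. Then $|\mathcal X|$ is block diagonal and $\tr\mathcal X^2\le2\beta$. The spectral projection $q$ of $|\mathcal X|$ for $(M,\infty)$ therefore has trace at most $\nu/2$. So the projection $p$ onto $\ran p_0\cap\ker(qJ)$ has $\tr p\ge\nu/2$.

A unit vector $(u,r)\in\ran p$ satisfies
\[
|w||u|\le\epsilon+M|Er|,\qquad|w||r|\le\epsilon+M|Fu| .
\]
Substitute each inequality into the other, using $\|E\|,\|F\|\le1$ and $|u|+|r|\ge1$. This gives
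\[
1\le C_1\big(M\epsilon+M^2\min(|Fu|,|Er|)\big),
\]
with $C_1$ depending only on $w$. If $C_1M\epsilon>1/2$, then $\nu^2\le\nu\le C\beta_+\epsilon^2$, and (\ref{eq:nu}) holds.

Otherwise $|Fu|,|Er|\ge c/M^2$ for all such vectors. Since $\epsilon(Y^\dagger Y+\epsilon^2)^{-1}\ge p/(2\epsilon)$, both $\frac1n\Tr FQ_NF^\dagger$ and $\frac1n\Tr EQ_TE^\dagger$ are at least $c\nu/(\epsilon M^4)$. By the definition of $\delta$,
\[
a\ge\diag\big(\EE XEQ_TE^\dagger X^\dagger,\ \EE X^\dagger FQ_NF^\dagger X\big)\ge\frac{c\,\delta\nu}{\epsilon M^4}.
\]
By (\ref{eq:P}), $P\le a^{-1}$. Therefore $\nu/(2\epsilon)\le\tr Q=\tr P\le C\epsilon M^4/(\delta\nu)$. This says $\nu^4\le C\beta_+^2\epsilon^2/\delta$, which gives (\ref{eq:nu}).
\end{proof}

\subsection{Smallest singular value}\label{ss:smin}

In this subsection $X$ stands for $(R+R_{\mathrm f})/\sqrt T$, and $\bb$ and $Z$ are built from it.

\begin{proposition}\label{prop:smin}
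Assume (A) and (B). There is a constant $C$ such that, for almost every $w$, almost surely $\|X\|\le N^C$ and $\|(w-Z)^{-1}\|\le N^C$ for all large $N$.
\end{proposition}

The proof follows the principle that an ill-conditioned input is close to a singular one~\cite{Demmel}. A different argument which also treats the determinant as a polynomial in the innovations appears in~\cite{Han2}. Here the singular input is sought among \emph{complex} values of the innovations.

\begin{lemma}\label{lem:near}
Let $\Theta$ be an orthogonal projection of $\KK^T$ with a $k$-dimensional kernel; if $\KK=\mathbb R$, let $F=1$ and $k<N$. Let $L\ge10$, $\|X\|\le L$, $L^{-1}\le|z|\le L$, $s_{2k+3}(E)\ge L^{-1}$ and $0<\varepsilon\le L^{-10}$. If $s_N(\bb-z)\le\varepsilon^4$, then there are complex matrices $\Delta_1=\Delta_1\Theta$ and $\Delta_2=\Theta\Delta_2$ with $\|\Delta_{1}\|_{\HS},\|\Delta_2\|_{\HS}\le L^9\varepsilon$ and
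\[
\det\big[(X+\Delta_1)E(X^\dagger+\Delta_2)F-z\big]=0 .
\]
If $\KK=\mathbb R$, they can be chosen with $\Delta_2=\Delta_1^\TT$.
\end{lemma}

\begin{proof}
To a pair $(u,r)\in\mathbb C^N\times\mathbb C^T$ attach
\[
e\equiv XEr-zu,\qquad\omega\equiv r-X^\dagger Fu,\qquad x\equiv Fu,\qquad y\equiv\Theta Er .
\]
It suffices to find a pair with $u\ne0$, and matrices of the stated form and size, such that
\begin{equation}\label{eq:target}
\Delta_1y=-e,\qquad\Delta_2x=\omega .
\end{equation}
Indeed, then $(X^\dagger+\Delta_2)Fu=r$ and $(X+\Delta_1)Er=zu$. For $\KK=\mathbb R$ one must also keep track of
\[
g(u,r)\equiv r^\TT Er-zu^\TT u=x^\TT e+\omega^\TT Er .
\]

\emph{Step 0.} Start from a unit vector $u$ with $|(\bb-z)u|\le\varepsilon^4$, and $r=X^\dagger Fu$. Then $\omega=0$, $|e|\le\varepsilon^4$ and $|x|\ge1/(2L^3)$. For $\KK=\mathbb R$, also $|g|\le\varepsilon^4$.

\emph{Step 1: Making $y$ large.} Since $s_{k+3}(\Theta E)\ge s_{2k+3}(E)$, there is a subspace of $\mathbb C^T$ of dimension $k+3$ on which $|\Theta E\rho|\ge|\rho|/L$. The $k$ linear conditions $\Theta_\perp(\rho-z^{-1}X^\dagger FXE\rho)=0$ leave a subspace of dimension at least $3$. For $\rho$ in it, the move
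\[
(u,r)\to(u+z^{-1}XE\rho,\ r+\rho)
\]
preserves $e$ and keeps $\omega\in\ran\Theta$.

For $\KK=\mathbb R$, the move changes $g$ by a linear form plus a quadratic form in $\rho$. Both vanish at some $\rho\neq0$, because a complex quadratic form in two variables has a nontrivial zero. Take such a $\rho$; for $\KK=\mathbb C$, take any $\rho\ne0$ in the subspace. Scale it to $|\rho|=\varepsilon$, and choose its sign so that $|y|\ge|\Theta E\rho|\ge\varepsilon/L$ after the move.

\emph{Step 2: Making $g$ vanish, for $\KK=\mathbb R$ only.} As $k<N$, there is a real unit vector $u'$ with $\Theta_\perp X^\TT u'=0$. The quadratic $s\mapsto g(u+su',r)$ has leading coefficient $-z$ and a constant term of modulus at most $\varepsilon^4$. So it has a root with $|s|\le L^{1/2}\varepsilon^2$. Replace $u$ by $u+su'$.

\emph{Step 3.} In both cases one now has $\omega\in\ran\Theta$ and
\[
|e|\le L^2\varepsilon^2,\qquad|\omega|\le L^4\varepsilon,\qquad|x|\ge L^{-4},\qquad|y|\ge\varepsilon/L .
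\]
For $\KK=\mathbb C$, take $\Delta_1=-ey^\dagger/|y|^2$ and $\Delta_2=\omega x^\dagger/|x|^2$. For $\KK=\mathbb R$, take
\[
\Delta_1=\Delta_2^\TT=-\frac{ey^\dagger}{|y|^2}+\frac{\bar x\,\omega^\TT}{|x|^2}\Big(1-\frac{yy^\dagger}{|y|^2}\Big).
\]
Here $x^\TT\Delta_1=\omega^\TT$, because $x^\TT e+\omega^\TT y=g=0$. In both cases (\ref{eq:target}) holds, and the norms are at most $|e|/|y|+|\omega|/|x|\le L^9\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smin}]
By Fubini's theorem, almost every $z=w^2\ne0$ is almost surely not an eigenvalue of $\bb$ for any $N$. Fix such a $z$. Condition on $R_{\mathrm f}$ and on all $\xi_\alpha$ with $\alpha>d$, and write $\sqrt TX=R_0+\sum_{\alpha\le d}\xi_\alpha A_\alpha$. Then
\[
p(\xi_1,\dots,\xi_d)\equiv\det\Big[\frac1T\Big(R_0+\sum_{\alpha\le d}\xi_\alpha A_\alpha\Big)E\Big(R_0^\dagger+\sum_{\alpha\le d}\xi_\alpha A_\alpha^\dagger\Big)F-z\Big]
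\]
is almost surely a nonzero polynomial on $\mathbb C^d$, of degree at most $2N$.

Put $L=N^{D+3}$. Markov's inequality gives $\mathbb P(\|X\|>L)\le N^{-2}$ for large $N$. Suppose that $\|X\|\le L$ and $s_N(\bb-z)\le\varepsilon^4$, with $\varepsilon\le L^{-10}$. Take $\Delta_1,\Delta_2$ from Lemma~\ref{lem:near}.

By (\ref{eq:floor}) and duality, every $\Delta=\Delta\Theta\in\KK^{N\times T}$ equals $\sum_{\alpha\le d}\chi_\alpha A_\alpha$ for some $\chi\in\mathbb R^d$ with $|\chi|\le N^{D/2}\|\Delta\|_{\HS}$. Apply this to $\sqrt T(\Delta_1+\Delta_2^\dagger)/2$ and $\sqrt T(\Delta_1-\Delta_2^\dagger)/(2\ii)$, which are real if $\KK=\mathbb R$. The resulting vectors $\chi',\chi''$ satisfy
\[
p(\xi+\chi'+\ii\chi'')=0,\qquad|\chi'+\ii\chi''|\le2\sqrt T\,N^{D/2}L^9\varepsilon .
\]
By Lemma~\ref{lem:tube} (App.~\ref{a:tube}), a zero so close to $\xi$ has probability at most $N^{C}\varepsilon$. Take for $\varepsilon$ a sufficiently negative power of $N$. The Borel--Cantelli lemma then bounds $\|X\|$ and $\|(z-\bb)^{-1}\|$ by a power of $N$, and the block inversion formula does the same for $\|(w-Z)^{-1}\|$.
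\end{proof}

\subsection{Exchange of the limits: proof of Theorem~\ref{thm:main}}

Fix $w\ne0$ for which Proposition~\ref{prop:smin} holds, and put $\epsilon=N^{-\eta/24}$. In both cases $\beta\le N^{o(1)}$.

\emph{Step 1.} Proposition~\ref{prop:upper} in Case 1, and Proposition~\ref{prop:lower} in Case 2, give
\begin{equation}\label{eq:step1}
\phi_{2\epsilon}=o(1/\log N),\qquad h_\epsilon-h_0\to0 .
\end{equation}
In Case 1, both $\phi_{2\epsilon}\log N$ and $h_\epsilon-h_0$ are $O(\sqrt{\kappa/\log N})+o(1)$. This is where the threshold arises.

\emph{Step 2.} Take first $R_{\mathrm f}=0$. Lemma~\ref{lem:herm} (App.~\ref{a:herm}), Chebyshev's inequality and the Borel--Cantelli lemma give, almost surely, $\hat h_s-h_s=O(N^{-\eta/8})$ for $s=\epsilon,2\epsilon$. Since $\phi_s$ and $\hat\phi_s$ increase with $s$,
\[
\hat\phi_\epsilon\log2\le\hat h_{2\epsilon}-\hat h_\epsilon\le\phi_{2\epsilon}\log2+O(N^{-\eta/8}).
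\]
Hence
\begin{equation}\label{eq:step2}
\hat\phi_\epsilon=o(1/\log N),\qquad\hat h_\epsilon-h_\epsilon\to0 .
\end{equation}
By interlacing, adding $R_{\mathrm f}$ changes the distribution function of the singular values of $w-Z$ by $o(1/\log N)$, uniformly. These singular values are eventually at most $N^C$, so (\ref{eq:step2}) remains true.

\emph{Step 3.} By Proposition~\ref{prop:smin}, eventually $x_j\equiv\epsilon^2/s_j(w-Z)^2\le N^C$ for all $j$. Therefore
\[
0\le\hat h_\epsilon-\hat h_0=\frac1{2n}\sum_j\log(1+x_j)\le\frac{C\log N}{n}\sum_j\frac{x_j}{1+x_j}=C\hat\phi_\epsilon\log N\to0 .
\]
With (\ref{eq:step1}) and (\ref{eq:step2}), this gives $\hat h_0(w)-h_0(w)\to0$ almost surely.

\emph{Step 4.} By (\ref{eq:schur}) and Fubini's theorem, almost surely
\[
\Phi_N(z)\equiv\int\log|z-\lambda|\,\dd(\hat\mu_N-\mu_N)(\lambda)\to0\qquad\text{for almost every }z .
\]
On any disk, the functions $z\mapsto\log|z-\lambda|-\log_+|\lambda|$ are bounded in $L^2$, uniformly in $\lambda$. So $\Phi_N$ is an $L^2$-bounded sequence plus a sequence of constants. Convergence almost everywhere forces the constants to be bounded. Hence $\Phi_N\to0$ in $L^1_{\mathrm{loc}}$. Applying the Laplacian gives (\ref{eq:conv}) for smooth $f$ with compact support, and uniform approximation extends it to continuous $f$ with compact support.

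Finally, averaging $\tr\log|z-\bb_\fr|$ over $|z|=1$ gives $\int\log_+|\lambda|\,\dd\mu_N\le\log(1+\|\bb_\fr\|_1)\le\log(1+\beta)$. If $\beta=O(1)$, the $\mu_N$ are thus tight, and (\ref{eq:conv}) extends to bounded continuous $f$. \qed

\section{Toy Models}

Toy Models 1--3 are covered by Theorem~\ref{thm:main}. Toy Models 4a and 4b prove Theorem~\ref{thm:sharp}.

\subsection{Toy Model 1: Stationary Gaussian assets}\label{ss:TM1}

Let the columns of $R$ come from a stationary circular complex Gaussian process with spectral density matrix $\mathsf S(\vartheta)$. Suppose that $\sup_\vartheta\|\mathsf S(\vartheta)\|=o(\log N)$. Suppose also that $\mathsf S(\vartheta)\ge N^{-C}$ outside a set $\Omega$ of frequencies of normalized measure at most a constant $\omega_0<1/2$.

Since $\|\CC\|\le\sup_\vartheta\|\mathsf S(\vartheta)\|$, (A) and Case 1 hold. The Toeplitz matrix $\mathcal T$ of the indicator of $\Omega$ satisfies $0\le\mathcal T\le1$ and $\Tr\mathcal T\le\omega_0T$, and
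\[
\EE(\re\Tr R^\dagger M)^2\ge\tfrac12N^{-C}\Tr M(1-\mathcal T)M^\dagger .
\]
Let $\Theta$ be the spectral projection of $\mathcal T$ for $[0,1-1/T]$. Then (\ref{eq:floor}) holds, and $k\le\omega_0T+1$. Theorem~\ref{thm:main} thus applies to the cyclic TLCE at every lag, and to the ordinary TLCE for $t\le(1-2\omega_0)T-5$.

These hypotheses follow from Assumptions 1(ii) and 2 of~\cite{BH2}. The equicontinuity and the logarithmic integrability assumed there are not needed.

\subsection{Toy Model 2: Vector autoregression with time-dependent coefficients}

Let the columns of $R$ obey $R_{\cdot a}=B_aR_{\cdot,a-1}+\Sigma_a\xi_{\cdot a}$, with $R_{\cdot0}=0$ and innovations $\xi_{ia}$ of uniformly bounded density. The real $N\times N$ matrices $B_a,\Sigma_a$ may vary arbitrarily with $a$ and need not commute. Assume $\|B_a\|\le1-c$, $\|\Sigma_a\|\le C$ and $\|\Sigma_a^{-1}\|\le N^C$.

The linear map $\xi\mapsto R$ has norm at most $C/c$, and its inverse has norm at most $2N^C$. So (A), (B) and Case 1 hold for the TLCE at every lag $t\le T-3$.

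\subsection{Toy Model 3: Long memory and power laws}

Let $R=\mathbf C^{1/2}(\xi_{ia})\mathbf A^{1/2}$, with real positive matrices $\mathbf C,\mathbf A$ and innovations of uniformly bounded density. For the TLCE with $t\le T-3$, (A), (B) and Case 2 hold if
\[
\|\mathbf C\|\|\mathbf A\|\le N^{1-\eta},\qquad\tr\mathbf C\,\tr\mathbf A\le N^{o(1)},\qquad\|\mathbf C^{-1}\|\|\mathbf A^{-1}\|\le N^{o(1)} .
\]
Each of the following is covered, with the other matrix equal to the identity.

(i) Long memory: a spectral density between $c$ and $C|\vartheta|^{-\gamma}$ with $0<\gamma<1$. Here $\|\mathbf A\|=O(T^\gamma)$.

(ii) IID variances with the power law used in~\cite{Jarosz}, of slope $\mu>1$. Here $\|\mathbf C\|\le N^{1/\mu+o(1)}$.

(iii) Student returns with IID temporal volatilities and $\mu>2$ degrees of freedom. Here $\|\mathbf A\|\le T^{2/\mu+o(1)}$.

In (ii) and (iii) the bounds hold almost surely, and the theorem is applied conditionally on the volatilities. Independent market and sector modes may be added through $R_{\mathrm f}$.

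\subsection{Toy Model 4: Failure of the master equations}\label{ss:TM4}

Let $T=3N$, and let $U_1,U_2$ be $N\times N$ Gaussian matrices, specified below. Define $X^0$ by letting its columns $3j-2$, $3j-1$ and $3j$ be the $j$th column of $U_1$, the $j$th column of $U_2$, and zero. Then
\[
\bb^0\equiv X^0\,\mathbf D(1)X^{0\dagger}=U_1U_2^\dagger .
\]
The returns are $R=\sqrt TX^0+\sigma G$, where $0<\sigma\le1$ and $G$ is an independent matrix of IID standard complex Gaussians. Thus $\CC\ge\sigma^2$. A superscript $0$ will refer to $\sigma=0$.

In both models $\EE XX^\dagger\le3$ and $\EE X^\dagger X\le3$. So $\beta\le3$, and the bound $\|X_\fr\|\le\|\EE XX^\dagger\|^{1/2}+\|\EE X^\dagger X\|^{1/2}$~\cite[Lemma~2.5]{BBvH} shows that
\begin{equation}\label{eq:support}
\mu_N\text{ is supported in }|z|\le36 .
\end{equation}
Multiplying $R$ by a constant dilates $\hat\mu_N$ and $\mu_N$ alike. It is therefore enough to obtain the upper bounds on $\CC$ in Theorem~\ref{thm:sharp} up to a constant factor.

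\subsubsection{Toy Model 4a: A cycle of sectors with one weak link}

\emph{Definition.} Let $m\to\infty$ through multiples of $3$, and put $\ell=\lceil\log m\rceil$ and $N=\ell m$. For large $m$, $\ell\le\log N$. Divide $U_1$ and $U_2$ into $m\times m$ blocks. The diagonal blocks of $U_2$ and the blocks $(j,j+1)$ of $U_1$ are independent complex Ginibre matrices with entries of variance $1/m$. The block $(\ell,1)$ of $U_1$ is the weak link $B_\star$. It is a direct sum of $m/3$ antisymmetric $3\times3$ matrices, whose entries above the diagonal are further independent complex Gaussians of variance $1/m$. All other blocks vanish. Take $\sigma=N^{-D}$, with a large constant $D$. Then $N^{-2D}\le\CC\le6\ell+1$.

The model combines two known effects. An antisymmetric $3\times3$ matrix is singular when its entries commute, but not when they are free~\cite{FR}. A long cycle amplifies a small corner entry, as in a perturbed Jordan block (cf.~\cite{GWZ}).

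\emph{The true spectrum.} The matrix $(\bb^0)^\ell$ is block diagonal, and each block is a product containing $B_\star$. So its rank is at most $2N/3$. With probability tending to one, $\|U_1\|$, $\|U_2\|$ and $\|G\|/\sqrt T$ are at most $3$. Then $\|\bb\|,\|\bb^0\|\le36$ and $\|\bb-\bb^0\|\le36\sigma$, whence
\[
s_i(\bb^\ell)\le\ell\,36^\ell\sigma\le36^\ell N^{-D/2}\qquad\text{for }i>2N/3 .
\]
Order the eigenvalues $\lambda_i$ of $\bb$ by decreasing modulus, and let $j=\lceil5N/6\rceil$. Weyl's inequality gives
\[
|\lambda_j|^{\ell j}\le\prod_{i\le j}s_i(\bb^\ell)\le36^{\ell j}N^{-DN/12}.
\]
Since $\ell j\le N\log N$, it follows that
\begin{equation}\label{eq:true}
\hat\mu_N\big(|z|\le36\,\ee^{-D/12}\big)\ge1/6 .
\end{equation}

\emph{The predicted spectrum.} Every nonzero block $M$ of $U_1$ or $U_2$ satisfies $\EE MM^\dagger=\EE M^\dagger M=s^2$, with $s^2=2/m$ for $B_\star$ and $s=1$ otherwise. The equation for the Cauchy transform of the Hermitization of $M_\fr$ then has a scalar solution. So this Hermitization has the semicircle law of variance $s^2$, and $\tr\log|M_\fr|=\log s-\frac12$. By multiplicativity,
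\begin{equation}\label{eq:logdet}
\int\log|\lambda|\,\dd\mu_N^0(\lambda)=-1+\frac1{2\ell}\log\frac2m\ge-\frac32 .
\end{equation}
To include the noise floor, take $\epsilon=N^{-D/2}$. Then $|h_\epsilon-h^0_\epsilon|\le\|Z_\fr-Z^0_\fr\|/\epsilon\to0$, and $h_\epsilon^0\ge h_0^0$. Inequality (\ref{eq:tail1}) with $K\le10\log N$ gives, uniformly on each circle $|w|^2=\rho$,
\[
h_0(w)\ge h_0^0(w)-C(\rho D)^{-1/2}-o(1),
\]
where $C$ is an absolute constant. Average over this circle and use (\ref{eq:schur}) and (\ref{eq:logdet}):
\[
\int\log\max(\rho,|\lambda|)\,\dd\mu_N(\lambda)\ge-\frac32-4C(\rho D)^{-1/2}-o(1).
\]
Fix $\rho=\ee^{-72}$. Then fix $D$ so large that the right-hand side eventually exceeds $-2$, and that $36\,\ee^{-D/12}\le\rho/2$. By (\ref{eq:support}),
\[
\mu_N(|z|\le\rho)\le\frac{2+\log36}{72}<\frac1{12}.
\]
Let $f$ be continuous, with $0\le f\le1$, $f=1$ for $|z|\le\rho/2$ and $f=0$ for $|z|\ge\rho$. By (\ref{eq:true}), the difference in (\ref{eq:conv}) exceeds $1/12$ with probability tending to one. This proves Theorem~\ref{thm:sharp}(i).

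\subsubsection{Toy Model 4b: Isolated shocks}

Let $U_1=U_2=\diag(g_1,\dots,g_N)$, with IID standard complex Gaussians $g_i$, and let $\sigma$ be a small constant. Then $\sigma^2\le\CC\le6N+1$ and $\bb^0=\diag(|g_i|^2)$. With probability tending to one, $\|X^0\|_{\HS}^2\le3N$ and $\|G\|\le3\sqrt T$. On this event $\|\bb-\bb^0\|_{\HS}^2\le C\sigma^2N$, with an absolute constant $C$.

Since $\bb^0$ is Hermitian, Kahan's inequality~\cite{Kahan} orders the eigenvalues of $\bb$ so that $\sum_i\big|\lambda_i-|g_i|^2\big|^2\le2\|\bb-\bb^0\|_{\HS}^2$. The fraction of the $|g_i|^2$ lying in $[40,41]$ tends to $c_0=\ee^{-40}-\ee^{-41}$. For small $\sigma$ it follows that $\hat\mu_N(39\le|z|\le42)\ge c_0/2$ with probability tending to one. Together with (\ref{eq:support}), this proves Theorem~\ref{thm:sharp}(ii). \qed

\section{Conclusions}

\subsection{Summary}

The general master equations of~\cite{Jarosz} need neither stationarity nor Gaussianity, but they do need a restriction on the size of the true covariance. For linear models satisfying (A) and (B), they hold whenever $\kappa=o(\log N)$, and they can fail for $\kappa\le\log N$. If instead $\delta\ge N^{-o(1)}$ and $\beta\le N^{o(1)}$, they hold under (B) up to $\|\CC\|=N^{1-\eta}$, and they can fail for $\|\CC\|\le N$.

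\subsection{Open problems}

(i) It is not decided here whether the noise floor can be dropped in Case 1. It enters only through Proposition~\ref{prop:smin}. Because (B) asks for densities, Theorem~\ref{thm:main} does not include the purely discrete IID returns allowed in~\cite{BH1,YY}.

(ii) In Case 2, the range $N^{1-o(1)}\le\|\CC\|=o(N)$ is left open.

(iii) For real returns, only $F=1$ has been treated. This includes the lagged and weighted estimators, but not the most general matrix $\bb$.

\appendix

\section{Comparison at a positive regulator}\label{a:herm}

\begin{lemma}\label{lem:herm}
In the model (\ref{eq:model}), let $v\equiv(\|\CC\|/T)^{1/2}\le1$. For all $w$ and $0<\epsilon\le1$,
\[
|\EE\hat h_\epsilon-h_\epsilon|\le\frac{C\beta_+v^{2/3}}{\epsilon^4},\qquad\operatorname{Var}\hat h_\epsilon\le\frac{C\beta_+v^2}{n\epsilon^4}.
\]
\end{lemma}

\begin{proof}
Put
\[
H\equiv\begin{pmatrix}0&Z\\Z^\dagger&0\end{pmatrix}=\sum_\alpha\xi_\alpha H_\alpha,\qquad H_w\equiv\begin{pmatrix}0&w\\\bar w&0\end{pmatrix},\qquad\Psi(H)\equiv\re\tr\log(\ii\epsilon+H_w-H).
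\]
Then $\hat h_\epsilon=\Psi(H)$ and $h_\epsilon=\Psi(H_\fr)$. The function $\Psi$ is $\epsilon^{-1}$-Lipschitz for $\|\cdot\|_1$, so by approximation the sum over $\alpha$ may be assumed finite. The definitions of $v$ and $\beta$ give
\begin{equation}\label{eq:H}
\sum_\alpha|\Tr H_\alpha M|^2\le4v^2\|M\|_{\HS}^2\quad\text{for all }M,\qquad\sum_\alpha\tr H_\alpha^2\le2\beta .
\end{equation}
In particular $\|H_\alpha\|_{\HS}\le2v$. With $\mathcal G\equiv(\ii\epsilon+H_w-H)^{-1}$, the derivatives in $\xi_\alpha$ satisfy
\[
\partial_\alpha\Psi=-\re\tr\mathcal GH_\alpha,\qquad|\partial_\alpha^2\Psi|\le\epsilon^{-2}\tr H_\alpha^2,\qquad|\partial_\alpha^3\Psi|\le4v\,\epsilon^{-3}\tr H_\alpha^2 .
\]

\emph{Variance.} Let $\Psi_\alpha$ be $\Psi$ evaluated at $\xi_\alpha=0$. Taylor's formula at $\xi_\alpha=0$, applied to $\Psi$ and to $\partial_\alpha\Psi$, gives
\[
\EE(\Psi-\Psi_\alpha)^2\le4\,\EE(\partial_\alpha\Psi)^2+C\epsilon^{-4}(\tr H_\alpha^2)^2 .
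\]
By (\ref{eq:H}), $\sum_\alpha(\partial_\alpha\Psi)^2\le2v^2/(n\epsilon^2)$ and $\tr H_\alpha^2\le2v^2/n$. The Efron--Stein inequality $\operatorname{Var}\Psi\le\sum_\alpha\EE(\Psi-\Psi_\alpha)^2$ now gives the variance bound.

\emph{Mean.} Replace the $\xi_\alpha$ one at a time by standard Gaussians (Lindeberg's method, cf.~\cite{Chatterjee}). By the bound on $\partial_\alpha^3\Psi$, this changes $\EE\Psi$ by at most $C\beta v\epsilon^{-3}$.

Let $\Xi$ be the spectral projection of $\sum_\alpha H_\alpha^2$ for $[0,L^2]$. Then $\tr\Xi_\perp\le2\beta/L^2$, and $\|H-\Xi H\Xi\|_1\le2\|\Xi_\perp\|_2\|H\|_2$. So replacing every $H_\alpha$ by $\Xi H_\alpha\Xi$ changes each of $\EE\Psi(H)$ and $\Psi(H_\fr)$ by at most $4\beta/(L\epsilon)$.

For a Hermitian Gaussian matrix $M=M_0+\sum_\alpha g_\alpha M_\alpha$ and $s>0$, Theorem~2.8 of~\cite{BBvH} states that
\[
\big\|\EE(\ii s-M)^{-1}-(\mathrm{id}\otimes\tau)(\ii s-M_\fr)^{-1}\big\|\le\|\operatorname{Cov}M\|\,\Big\|\sum_{\alpha\ge1} M_\alpha^2\Big\|\,s^{-5},
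\]
where $\operatorname{Cov}M$ is the covariance matrix of the entries. For $M=\Xi H\Xi-H_w$, the right-hand side is at most $4v^2L^2s^{-5}$. The difference of the Gaussian and free values of $\Psi$ vanishes as the regulator tends to infinity. Integration over $s\ge\epsilon$ therefore bounds it by $v^2L^2\epsilon^{-4}$. The choice $L=v^{-2/3}$ completes the proof.
\end{proof}

\section{Complex zeros near a random real point}\label{a:tube}

\begin{lemma}\label{lem:tube}
Let $p\ne0$ be a polynomial on $\mathbb C^d$ of degree at most $m\ge1$ in each variable. Let $\xi\in\mathbb R^d$ have independent coordinates with densities at most $L$. Then, for $\varepsilon>0$,
\[
\mathbb P\big(p(\xi+\chi)=0\text{ for some }\chi\in\mathbb C^d\text{ with }\max_j|\chi_j|\le\varepsilon\big)\le8Ld^2m^2\varepsilon .
\]
\end{lemma}

\begin{proof}
Almost surely $p(\xi)\ne0$. Put $s=4dm\varepsilon$. Let $I_j$ be the average of
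\[
\log|p(\xi_1+s\omega_1,\dots,\xi_j+s\omega_j,\xi_{j+1},\dots,\xi_d)|
\]
over independent uniform phases $\omega_1,\dots,\omega_j$. By Jensen's formula, $I_j-I_{j-1}$ is the average over $\omega_1,\dots,\omega_{j-1}$ of $\sum_\rho\log_+(s/|\xi_j-\rho|)$. The sum runs over the at most $m$ roots in the $j$th variable, and these do not depend on $\xi_j$. Since $\int_{\mathbb R}\log_+(s/|x-\rho|)\,\dd x\le2s$,
\begin{equation}\label{eq:I}
I_d-I_0\ge0,\qquad\EE(I_d-I_0)\le2Lsdm .
\end{equation}
Mahler's inequality~\cite{Mahler} bounds the coefficient of $\omega_1^{k_1}\cdots\omega_d^{k_d}$ in $p(\xi+s\omega)$ by $\ee^{I_d}\prod_j\binom m{k_j}$. On the event of the lemma, therefore,
\[
\ee^{I_0}=|p(\xi+\chi)-p(\xi)|\le\big((1+\varepsilon/s)^{dm}-1\big)\ee^{I_d}\le(\ee^{1/4}-1)\,\ee^{I_d}\le\ee^{I_d-1}.
\]
Thus $I_d-I_0\ge1$, and the claim follows from (\ref{eq:I}) and Markov's inequality.
\end{proof}

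\end{document}
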